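# The Cost of ℓ₁ Regularization in Infinite Dimensional Spaces of Multi-Index Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the time needed to fit an ℓ₁ constrained least squares model, to additive accuracy ε, over a continuum of features. The inputs lie in the unit ball of arbitrary dimension. Each feature applies a profile, taken from a fixed Hölder continuous and efficiently computable family, to a fixed number of bounded linear projections of the input. We prove: a. A dichotomy: assuming NP ⊄ BPP, fitting takes time polynomial in the input length and 1/ε exactly when every profile is a polynomial of degree at most two; b. An algorithm with running time $\exp(\varepsilon^{-2/s-o(1)})$, times a polynomial, for profiles with smoothness of order $0<s\le3$; c. A matching lower bound for every family of exactly that order, under the randomized Exponential Time Hypothesis; and d. Under the same hypothesis, the exact exponents 2, 1 and 2/3 for linear, quadratic and cubic ridge splines. For splines of higher degree we place the exponent between 1/2 and 2/3, but do not determine it.

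## 1 Introduction

Let $(x_i,y_i)_{i=1}^n$ be a sample with $x_i\in\mathbb R^p$, and let $\{\phi_\omega:\omega\in\Omega\}$ be a family of features, possibly uncountable. Rosset et al. (2007) formulated ℓ₁ regularization over such a family as a problem about measures. With squared loss, a unit budget and a signed measure $P$, it reads

$$\min_{P}\ \frac1n\sum_i\Big(y_i-\int_\Omega\phi_\omega(x_i)\,dP(\omega)\Big)^2\quad\text{s.t.}\quad |P|(\Omega)\le1. \tag{1}$$

They showed that $n+1$ features suffice for an optimal solution when one exists, and they located the computational difficulty in the search for the next feature. They carried out this search for additive splines, and asked for a characterization of the feature spaces in which it can be done.

When $p$ is large, the answer is known in scattered cases. Quadratic activations lead to eigenvalue problems and semidefinite programs (Livni et al. 2014, Bartan and Pilanci 2021). The search is NP-hard for thresholds and rectified linear units (see Bach 2017) and for cubic forms (Nesterov 2003, Hillar and Lim 2013). Celentano et al. (2021) prove hardness of ℓ₁ interpolation for a particular activation.

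Quantitative results have centered on the rate $\exp(\varepsilon^{-2})$. Zhang et al. (2015) attain it, up to a logarithm in the exponent, for optimizing an average of Lipschitz functions of $w^{\mathsf T}x_i$. Goel et al. (2021) show, under the Gap Exponential Time Hypothesis, that it is optimal for training one rectified linear unit.

This leaves two questions:

1. For which features can (1) be solved in polynomial time?
2. When it cannot, which property of the features determines the cost?

We take them up for multi-index features, defined in Section 2. These include ridge functions, gated units and small neural networks used as weak learners. Section 3 answers the first question for this class: only quadratic features are tractable. Section 4 shows that for smoothness of exact order $s\le3$, the optimal cost is $\exp(\varepsilon^{-2/s+o(1)})$, whatever the shape of the features. In particular, $\exp(\varepsilon^{-2/3-o(1)})$ suffices for all profiles with bounded third derivatives. Section 5 treats splines. The algorithms are unconditional, and the lower bounds rest on the complexity assumptions stated in Section 2.

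We write $|\cdot|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix. A *contraction* is a matrix of operator norm at most one. We identify a function with its values on the sample, and put $\langle f,g\rangle_n=\frac1n\sum_if(x_i)g(x_i)$, with norm $\|\cdot\|_n$. Constants may depend on the family of profiles, but not on $n$, $p$ or the accuracy.

**Remark:** Our results concern solving (1) on worst-case data. Predicting as well as its solution, with a function from a larger class, is a different task and can be easier (Shalev-Shwartz et al. 2011).

## 2 Multi-index features and the cost of fitting

Fix integers $m\ge1$ and $d\ge0$, and a function $F:[0,1]^d\times\mathbb R^m\to[-1,1]$. Throughout, $F$ is Hölder continuous and can be evaluated to accuracy $\eta$ in time polynomial in $1/\eta$. The functions $F(\theta,\cdot)$ are the *profiles*. In dimension $p$ the features are

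$$\phi_{\theta,W}(x)=F(\theta,W^{\mathsf T}x),\qquad \theta\in[0,1]^d,\quad W\in\mathbb R^{p\times m}\text{ a contraction}.$$

For $m=1$ these are ridge functions, and $\theta$ may hold a knot or a bias.

The data satisfy $|x_i|\le1$ and $|y_i|\le2$. The fitted vectors allowed in (1) form the compact set $\mathcal K=\operatorname{co}\{\pm\phi_{\theta,W}\}\subset\mathbb R^n$. We consider two tasks:

- *Fitting to accuracy ε:* output a finitely supported feasible measure whose objective in (1) is within ε of the minimum.
- *Feature search to accuracy ε:* given $r$ with $\sum_i|r_i|=1$, output a feature that maximizes $\sum_ir_i\phi(x_i)$ to within ε.

Algorithms may be randomized. Their success probability can be raised by repetition, since both objectives can be evaluated. The *exponent* $\kappa(F)$ is the infimum of all $\kappa>0$ such that fitting is possible in time $\exp(O(\varepsilon^{-\kappa}))$ times a polynomial in the input length.

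By ETH we mean the randomized Exponential Time Hypothesis. It implies that 3SAT formulas with $n_0$ clauses cannot be decided in randomized time $2^{o(n_0)}$ (Impagliazzo et al. 2001). Real numbers in our constructions are rounded to inverse polynomial accuracy. Hölder continuity makes the resulting errors negligible, and we suppress them.

The following lemma relates the two tasks. It is proved in Appendix A.

**Lemma 1.** *Let $a\in\{\pm1\}^n$.*

*(i) $O(\varepsilon^{-1}\log(1/\varepsilon))$ searches to accuracy ε give a fit to accuracy $O(\varepsilon)$.*

*(ii) $\lceil\varepsilon^{-1/2}\rceil$ fits to accuracy ε determine $\max_{f\in\mathcal K}\langle a,f\rangle_n$ to within $O(\sqrt\varepsilon)$.*

*(iii) Given $f_0\in\mathcal K$, a fit to accuracy $c'\Delta$ distinguishes the following cases, where $c'>0$ depends only on $c$ and $C$:*

- *Some $f_1\in\mathcal K$ has $\langle a,f_1-f_0\rangle_n\ge c\Delta$ and $\|f_1-f_0\|_n^2\le C\Delta$.*
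- *Every $f\in\mathcal K$ has $\langle a,f-f_0\rangle_n\le o(\Delta)$.*

To measure smoothness, put $D_hg(t)=g(t+h)-g(t-h)$ and

$$\omega_j(\delta)=\sup\{|D_h^jF(\theta,\cdot)(t)|:\ \theta\in[0,1]^d,\ t\in\mathbb R^m,\ |h|\le\delta\}.$$

**Definition 1.** *$F$ has order $s\in(0,4)$ if $\omega_4(\delta)=O(\delta^s)$ and, for some $\rho<1$ and $c>0$, the same supremum restricted to $|t|\le\rho$ is at least $c\delta^s$ for all small $\delta$.*

We use two classical facts (DeVore and Lorentz 1993; Dekel and Leviatan 2004 for several variables). *Whitney's theorem* says that on a ball of radius $O(\delta)$, a profile is within $O(\omega_j(\delta))$ of a polynomial of degree less than $j$. *Marchaud's inequality* says that a bounded continuous function $g$, on an interval whose length is bounded below, satisfies

$$\omega_j(g,\delta)\le C\delta^j\Big(\|g\|_\infty+\int_\delta^1\frac{\omega_l(g,u)}{u^{j+1}}\,du\Big),\qquad j<l. \tag{2}$$

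Applying (2) along lines, we see that order $s$ implies

$$\omega_j(\delta)=O\big(\delta^{\min(s,j)}\log(1/\delta)\big),\qquad j=1,2,3. \tag{3}$$

## 3 The tractable feature spaces

**Theorem 1.** *If every profile agrees on the unit ball with a polynomial of degree at most two, then fitting and feature search take time polynomial in the input length and $1/\varepsilon$. Otherwise neither task has such an algorithm, unless NP ⊆ BPP. In the latter case ETH implies $\kappa(F)\ge\kappa_0$, for an absolute constant $\kappa_0>0$.*

The hardness proof uses symmetric tensors $S$ of order three. Write $S[v]=S(v,v,v)$ and $\|S\|=\max_{|v|=1}|S[v]|$, and for a matrix $Q$ let $(S\circ Q)[v]=S[Qv]$. By Banach (1938), $|S(u,v,w)|\le\|S\||u||v||w|$.

For a graph with edge set $E$ and clique number $k$, Nesterov (2003) considers

$$T[(u,z)]=\sum_{ij\in E}u_iu_jz_{ij},\qquad\text{for which}\qquad \|T\|^2=\tfrac2{27}\big(1-\tfrac1k\big). \tag{4}$$

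The value follows by optimizing over $z$ and using the theorem of Motzkin and Straus (1965), that $\sum_{ij\in E}b_ib_j$ has maximum $(1-1/k)/2$ on the simplex.

Hermite weights will turn feature search into a tensor problem, a connection also used by Janzamin et al. (2015). For $m>1$ this determines $\|T\|$ only up to a constant factor, which is too crude for (4). We remove the loss with a multiplicativity property noted by Zhu et al. (2010). If $T$ has nonnegative entries, then for every symmetric $U$,

$$\|T\otimes U\|\le\|T\|\,\|U\|. \tag{5}$$

Indeed, $|\sum T_{ijl}U(v_i,v_j,v_l)|\le\|U\|\sum T_{ijl}|v_i||v_j||v_l|$.

*Proof (of Theorem 1).* Suppose first that all profiles are quadratic, and let $\theta$ range over a grid of polynomial size. A contraction is the top block of a $(p+m)\times m$ matrix with orthonormal columns. So for each $\theta$, the search maximizes a quadratic under a fixed number of quadratic constraints. We may add a redundant ball constraint.

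Bienstock (2016), building on Barvinok (1993), solves problems with a fixed number of quadratic constraints, one of them strictly convex. His algorithm has tolerance $\eta$ in both objective and constraints, and runs in time polynomial in the input length and $\log(1/\eta)$. A small rescaling restores feasibility, and Lemma 1(i) gives the fit.

Now suppose some $F(\theta_0,\cdot)$ is not quadratic. Choose $\rho<1$ so that it is not quadratic on the ball $|t|<\rho^2$. Let $T$ be the tensor (4), on $\mathbb R^N$, and put $p=1+Nm$ and $\tau=(1-\rho)/p$.

*Step 1: an exact identity.* For a symmetric tensor $S$ on $\mathbb R^q$, $q\ge m$, let $h_S(g)=S[g]-3\sum_jS(g,e_j,e_j)$ be its Hermite polynomial. With $(g_0,g)$ standard Gaussian in $\mathbb R^{1+q}$, define

$$A(S;\theta,W)=\mathbb E\big[h_S(g)\,\phi_{\theta,W}\big(\rho e_0+\tau(g_0,g)\big)\big],\qquad \operatorname{val}(S)=\max_{\theta,W}|A(S;\theta,W)|.$$

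The last $q$ rows of $W$ can be written as $QW'$, where $Q:\mathbb R^m\to\mathbb R^q$ is an isometry. Replacing them by $W'$ does not change $W^{\mathsf T}W$. Also $\mathbb E[h_S(g)\mid Q^{\mathsf T}g]=h_{S\circ Q}(Q^{\mathsf T}g)$. Therefore $\operatorname{val}(S)=\max_Q\operatorname{val}(S\circ Q)$.

Let $\gamma$ be the maximum of $\operatorname{val}(U)$ over tensors on $\mathbb R^m$ with $\|U\|\le1$. Then $\operatorname{val}(S)\le\gamma\|S\|$. If $v$ is a unit vector with $T[v]=\|T\|$, the isometry $Q=v\otimes I$ gives $(T\otimes U)\circ Q=\|T\|U$. Together with (5), this proves

$$\max_{\|U\|\le1}\operatorname{val}(T\otimes U)=\gamma\,\|T\|. \tag{6}$$

*Step 2: $\gamma\ge c\tau^3$.* Let $F_\tau$ be the convolution of $F(\theta_0,\cdot)$ with $N(0,\tau^2I)$. For $|t|<\rho^2$, let $W$ have first row $t^{\mathsf T}/\rho$ and remaining block $W'=(I-tt^{\mathsf T}/\rho^2)^{1/2}$. Its columns are orthonormal, so Gaussian integration by parts gives

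$$A(U;\theta_0,W)=\tau^3\big\langle U\circ W',\nabla^3F_\tau(t)\big\rangle.$$

The inverse of $W'$ is uniformly bounded. Hence $\gamma\ge c\tau^3\sup_{|t|<\rho^2}\|\nabla^3F_\tau(t)\|$. This supremum stays away from zero as $\tau\to0$. Otherwise the third distributional derivatives of $F(\theta_0,\cdot)$ would vanish on the ball, making it quadratic there.

*Step 3: a finite sample.* Fix $S=T\otimes U$ and a constant $C$, and draw polynomially many copies of $(g_0,g)$. Except with exponentially small probability, all have norm at most $p$. The points $\rho e_0+\tau(g_0,g)$ then lie in the unit ball, and the weights $h_S(g)$ are polynomially bounded.

Apply Hoeffding's inequality to the truncated variables, on a net of $\exp(\operatorname{poly}(p))$ parameters. By Hölder continuity, with high probability the empirical version of $A(S;\theta,W)$ is within $p^{-C}$ of its mean, uniformly in $(\theta,W)$. Rounding the weights and repeating points replaces the weights by signs, up to a known polynomial factor.

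By Lemma 1(ii), fitting to accuracy $p^{-O(1)}$ therefore computes $\operatorname{val}(T\otimes U)$ to within $O(p^{-C})$. The tensors $U$ range over a ball of fixed dimension, so a net of polynomial size gives the left side of (6). The same computation with $e_1^{\otimes3}$ in place of $T$ gives $\gamma$. By Step 2, an absolute choice of $C$ yields $\|T\|$ to within $o(N^{-2})$, and this determines the clique number.

Thus fitting is NP-hard under randomized reductions, and by Lemma 1(i) so is search. The reduction from 3SAT through Clique needs accuracy $n_0^{-C_0}$ for an absolute constant $C_0$, which gives the last assertion. ∎

## 4 Smoothness determines the exponent

**Theorem 2.** *For every $F$ as in Section 2 and all small $\delta$, feature search and fitting can be performed to accuracy $O(\omega_3(\delta)+\delta^3)$ in time $\exp\big(O(\delta^{-2}\log^2(1/\delta))\big)$ times a polynomial in the input length.*

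**Theorem 3.** *Assume ETH. If $F$ has order $s\in(0,4)$, then $\kappa(F)\ge2/s$.*

With (3), these give the exact exponent.

**Corollary 1.** *Assume ETH. If $F$ has order $s\in(0,3]$, then $\kappa(F)=2/s$.*

### 4.1 The search algorithm

The algorithm guesses the optimal $W$ on a growing subspace, and treats the remainder through a quadratic model. Among the first and second moments that perform well in this model, it takes those of least norm. If this norm is small, Gaussian rounding loses only a third order term. If it is large, the moments reveal a direction correlated with the optimum. This alternative is modeled on global correlation rounding (Barak et al. 2011), and the count of steps is an energy increment argument in the spirit of Frieze and Kannan (1999).

A grid of size $\delta^{-O(1)}$ lets us fix $\theta$ at a loss of $\delta^3$, so we drop it from the notation. Let $\chi$ be a smooth probability density supported in the unit ball of $\mathbb R^m$, let $\chi_\delta$ be its rescaling to radius $\delta$, and put

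$$H=3F*\chi_\delta-3F*\chi_{2\delta}+F*\chi_{3\delta}.$$

The difference $F-H$ is an average of third differences, so $\|F-H\|_\infty\le\omega_3(\delta)$. Third derivatives of $\chi$ annihilate quadratics, so Whitney's theorem gives $\|\nabla^3H\|_\infty=O(\omega_3(\delta)/\delta^3)$. Since $H$ is bounded, all its derivatives of orders one to three are bounded by

$$M=C\big(1+\omega_3(\delta)/\delta^3\big).$$

They can be computed by quadrature. It therefore suffices to maximize

$$f(W)=\sum_ir_iH(W^{\mathsf T}x_i)$$

over contractions to within $O(M\delta^3)$. Put $\pi_i=|r_i|$, $\eta=\delta^3$ and $J=\lceil4m\delta^{-2}\log(2/\eta)\rceil+1$. To *guess* a quantity means to draw it uniformly from a sufficiently fine grid of size $\delta^{-O(1)}$. When taking second moments, we regard $p\times m$ matrices as vectors.

**Algorithm 1** *One trial of the feature search*

1. Initialize $V=\{0\}\subset\mathbb R^p$ and $W_0=0\in\mathbb R^{p\times m}$.
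2. Repeat $J$ times:

   (a) Set $G=(1+2\eta)I-W_0^{\mathsf T}W_0$, and stop unless $G\succ0$. For $Z$ with columns in $V^\perp$, put $u_i(Z)=G^{1/2}Z^{\mathsf T}x_i$. Let $q(Z)$ be the second order Taylor polynomial of $f(W_0+ZG^{1/2})$ at $Z=0$.

   (b) Guess a number $v$. Over pairs $(\mu,\Sigma)$ with $\Sigma\succeq\mu\otimes\mu$, viewed as the first and second moments of a random such $Z$, minimize $|\mu|^2+|\Sigma|^2$ subject to
   $$\mathbb EZ^{\mathsf T}Z\preceq I,\qquad \sum_i\pi_i\big(\mathbb E|u_i(Z)|^2\big)^{3/2}\le3\delta^3,\qquad \mathbb Eq(Z)\ge v. \tag{7}$$
   If no solution is found, take $\mu=0$ and $\Sigma=0$.

   (c) Draw a centered Gaussian $\xi$ with covariance $\Gamma=\Sigma-\mu\otimes\mu$. Put
   $$\zeta=2\big|\xi^{\mathsf T}\xi-\mathbb E\xi^{\mathsf T}\xi\big|+4|\mu||\xi|,\qquad \hat Z=\mu+\frac{\xi}{1+\zeta}.$$
   Record $\hat W=(W_0+\hat ZG^{1/2})/\sqrt{1+2\eta}$ if it is a contraction.

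   (d) Draw $i$ from $\pi$. Enlarge $V$ by $x_i$ and the columns of $\mu$ and $\xi$, extending its orthonormal basis. For each new basis vector $e$, guess $w\in\mathbb R^m$ and add $ew^{\mathsf T}$ to $W_0$.
3. Return the best recorded matrix.

*Proof (of Theorem 2).* Let $W_*$ maximize $f$, and let $P_V$ be the projection onto $V$. Put

$$Y_*=W_*-P_VW_*,\qquad G_*=(1+\eta)I-W_*^{\mathsf T}P_VW_*,\qquad Z_*=Y_*G^{-1/2}.$$

Call a guess of $v$ correct if $q(Z_*)-2\eta\le v\le q(Z_*)-\eta$. Call a guess of $w$ correct if it is within $\eta/\big(3\sqrt{(2m+1)J}\big)$ of $W_*^{\mathsf T}e$. Each guess is correct with conditional probability $\delta^{O(1)}$, and we follow a trial in which all are correct. Then $|W_0-P_VW_*|\le\eta/3$, and so

$$Y_*^{\mathsf T}Y_*+\eta I\preceq G_*\preceq G\preceq2I. \tag{8}$$

Let $\Pi$ be the projection onto the part of the enlarged space that is orthogonal to the old $V$. Say that an iteration *advances* if $|\Pi Z_*|\ge\delta/2$. Every iteration subtracts $Y_*^{\mathsf T}\Pi Y_*$ from $G_*$. By concavity and (8), an advance lowers $\log\det G_*$ by at least

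$$\operatorname{tr}\big(G_*^{-1}Y_*^{\mathsf T}\Pi Y_*\big)\ge|\Pi Z_*|^2\ge\delta^2/4.$$

Since $\eta I\preceq G_*\preceq2I$ throughout, fewer than $J$ iterations advance. We show that each iteration, with conditional probability at least $\delta^3$, either advances or records a matrix of the required accuracy.

*Case 1: $\sum_i\pi_i|Y_*^{\mathsf T}x_i|^3>2\delta^3$.* Since $|Y_*^{\mathsf T}x_i|\le1$, the point drawn in (d) has $|Y_*^{\mathsf T}x_i|>\delta$ with probability at least $\delta^3$. Then $|\Pi Y_*|>\delta$, and the iteration advances by (8).

In the remaining cases, the moments of the constant $Z_*$ satisfy (7), with slack at least $\eta/2$ in each constraint. Adding a small multiple of the identity to $\Sigma$ shows that the feasible set contains a ball of radius $(\delta/p)^{O(1)}$. The set is convex and bounded, so the ellipsoid method finds in polynomial time a feasible point within $\delta^4$ of the minimizer. The optimality condition for a point of least norm then gives

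$$|\mu|^2+|\Sigma|^2\le\langle\mu,Z_*\rangle+\langle\mu,Z_*\rangle^2+\mathbb E\langle\xi,Z_*\rangle^2+\delta^2. \tag{9}$$

Note also that $|\mu|^2+\mathbb E|\xi|^2\le m$, by (7).

*Case 2: $|\langle\mu,Z_*\rangle|>\delta|\mu|$.* Since $\Pi\mu=\mu$, the iteration advances.

*Case 3: $\mathbb E\langle\xi,Z_*\rangle^2>4m\delta^2$.* We have $|\langle\xi,Z_*\rangle|\ge\sqrt m\,\delta$ with probability at least $0.6$, and $|\xi|>2\sqrt m$ with probability at most $1/4$. Since $\Pi\xi=\xi$, the iteration advances with probability at least $1/3$.

*Case 4: none of the above.* The right side of (9) is at most $\delta|\mu|+O(\delta^2)$. Hence $|\mu|$, $|\Sigma|$ and $|\Gamma|$ are all $O(\delta)$. Each entry of $\xi^{\mathsf T}\xi$ is a quadratic form in $\xi$ of operator norm at most one, so its variance is at most $2|\Gamma|^2$. It follows that

$$\mathbb E\zeta^2=O(\delta^2). \tag{10}$$

We first check that $\hat W$ is recorded. For small $\delta$ we have $I-\mu^{\mathsf T}\mu\succeq I/2$, and (7) gives $\mathbb E\xi^{\mathsf T}\xi\preceq I-\mu^{\mathsf T}\mu$. Therefore

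$$\hat Z^{\mathsf T}\hat Z-\mu^{\mathsf T}\mu\ \preceq\ \frac{2|\mu||\xi|I+\xi^{\mathsf T}\xi}{1+\zeta}\ \preceq\ \frac{\mathbb E\xi^{\mathsf T}\xi+(\zeta/2)I}{1+\zeta}\ \preceq\ I-\mu^{\mathsf T}\mu.$$

The columns of $W_0$ are orthogonal to those of $\hat Z$, so $(1+2\eta)\hat W^{\mathsf T}\hat W\preceq W_0^{\mathsf T}W_0+G$. Thus $\hat W$ is a contraction.

Next we estimate its value. Let $q_2$ be the homogeneous quadratic part of $q$. Taylor's theorem gives

$$|q_2(Z)|\le M\sum_i\pi_i|u_i(Z)|^2,\qquad \big|f(W_0+ZG^{1/2})-q(Z)\big|\le M\sum_i\pi_i|u_i(Z)|^3. \tag{11}$$

By the second constraint in (7), Hölder's inequality and the equivalence of Gaussian moments,

$$\big(\mathbb Eq_2(\xi)^2\big)^{1/2}=O(M\delta^2),\qquad \sum_i\pi_i\,\mathbb E|u_i(\hat Z)|^3=O(\delta^3). \tag{12}$$

Since $\zeta$ is an even function of $\xi$, the terms of $q(\hat Z)$ that are linear in $\xi/(1+\zeta)$ have mean zero. Using (7), (10), (12) and Cauchy–Schwarz,

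$$\mathbb Eq(\hat Z)=q(\mu)+\mathbb E\frac{q_2(\xi)}{(1+\zeta)^2}\ \ge\ v-2\,\mathbb E\big[\zeta\,|q_2(\xi)|\big]\ \ge\ v-O(M\delta^3).$$

Case 1 fails and $|W_0+Y_*-W_*|\le\eta/3$, so (11) gives $v\ge f(W_*)-O(M\delta^3)$. The Taylor remainder at $\hat Z$ has mean $O(M\delta^3)$ by (11) and (12). The division by $\sqrt{1+2\eta}$ costs $O(M\eta)$. Altogether,

$$\mathbb E\big[f(W_*)-f(\hat W)\big]=O(M\delta^3).$$

The difference is nonnegative, so it is $O(M\delta^3)$ with probability at least $1/2$. This completes Case 4.

A trial makes $O(J)$ guesses, so it succeeds with probability $\delta^{O(J)}$. Running $\delta^{-O(J)}$ trials gives the search, and Lemma 1(i) gives the fit. ∎

### 4.2 The matching lower bound

We start from the following form of a theorem of Moshkovitz and Raz (2010), which refines Håstad (2001).

**Lemma 2.** *A 3SAT formula with $n_0$ clauses can be transformed in polynomial time into a list of equations $z_iz_jz_l=b$, with $b=\pm1$, in $N=n_0^{1+o(1)}$ variables. The variables form three blocks, and each equation has one variable from each block. Let $B(z)=\operatorname{avg}\,b\,z_iz_jz_l$, the average being over the equations. If the formula is satisfiable, then $B(z)=1-o(1)$ for some $z\in\{\pm1\}^N$. Otherwise $|B|=o(1)$ uniformly on $[-1,1]^N$.*

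*Proof.* The cited theorem gives a system of size $n_0^{1+o(1)}$ of parity equations in three variables each. In the first case a fraction $1-o(1)$ of them can be satisfied, and in the second at most $1/2+o(1)$. The associated cubic form is odd and multilinear, so in the second case its modulus is $o(1)$ on the solid cube. Take three copies of the variables, and write each equation in all six orders. Then $B$ is the symmetric trilinear form of that cubic. By polarization, its maximum on the cube is at most $9/2$ times that of the cubic. ∎

We will encode each variable by a row of $W$ of length about $\delta=N^{-1/2}$. The danger is that $W$ may instead use a few long rows, and so reach scales at which $F$ varies much more. An additional fourth difference of step $O(\delta)$ prevents this, because it bounds the contribution of every equation by $O(\delta^s)$.

*Proof (of Theorem 3).* *Step 1: a large seventh difference.* Let $\rho$ be as in Definition 1, and fix $\rho<\rho_1<\rho_2<1$. Take a fourth difference of step at most $\delta$ and size at least $c\delta^s$, centered in the ball of radius $\rho$. Let $g$ be the restriction of its profile to the segment with the same center and direction, and with half-length $\rho_1-\rho$.

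Apply (2) with $j=4$ and $l=7$. Split the integral at $\lambda\delta$, and use $\omega_7(g,u)=O(u^s)$ beyond that point. This gives

$$c\delta^s\le C\omega_7(g,\lambda\delta)+C\lambda^{s-4}\delta^s+C\delta^4.$$

Since $s<4$, a large constant $\lambda$ yields $\omega_7(g,\lambda\delta)\ge c\delta^s$, with a smaller $c$. After rescaling $\delta$, we conclude that for any fixed $c_0>0$ and all small $\delta$ there are $\theta_*,t_*,h$ with

$$|t_*|\le\rho_1,\qquad |h|\le c_0\delta,\qquad |D_h^7F(\theta_*,\cdot)(t_*)|\ge c\delta^s. \tag{13}$$

A grid search finds them in time $\delta^{-O(1)}$.

*Step 2: the sample.* Take the equations of Lemma 2 and set $\delta=N^{-1/2}$. Let $\nu_i$ be the fraction of equations that contain variable $i$, so that $\sum_i\nu_i=3$. Take orthonormal vectors $e_{-1},e_0,\dots,e_N$ and a constant $\beta>0$ with $\rho_2^2+19\beta^2\le1$. Put

$$v_0=\beta\delta e_0,\qquad v_i=\beta(1+N\nu_i)^{-1/2}e_i\quad(1\le i\le N).$$

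For a function $f$ on $\mathbb R^{N+2}$ define

$$A(f)=2^{-7}\operatorname{avg}\ b\,\big(D_{v_0}^4D_{v_i}D_{v_j}D_{v_l}f\big)(\rho_2e_{-1}).$$

Expanding the differences writes $A(f)=\langle a,f\rangle_n$, for a sign vector $a$ and a sample in the unit ball.

*Step 3: the satisfiable case.* Let $z$ be the assignment from Lemma 2. Choose the rows of $W_z$ so that

$$W_z^{\mathsf T}(\rho_2e_{-1})=t_*,\qquad W_z^{\mathsf T}v_0=h,\qquad W_z^{\mathsf T}v_i=z_ih.$$

Then $|W_z|^2\le\rho_1^2/\rho_2^2+5c_0^2/\beta^2$, which is at most one for small $c_0$. Since $D_{-h}=-D_h$,

$$A(\phi_{\theta_*,W_z})=2^{-7}B(z)\,D_h^7F(\theta_*,\cdot)(t_*).$$

Let $\varsigma$ be the sign of the difference in (13). Let $f_0=\varsigma\phi_{\theta_*,W}$, where $W$ is $W_z$ with rows $1,\dots,N$ set to zero. This function does not depend on $z$, and $A(f_0)=0$.

Negating an even number of blocks preserves $B(z)$. Let $f_1$ be the average of $\varsigma\phi_{\theta_*,W_z}$ over the four resulting assignments. Then $A(f_1-f_0)\ge c\delta^s$.

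At each sample point, the four arguments of $F$ in $f_1$ are within $O(\delta)$ of the argument in $f_0$, and their mean equals it. Whitney's theorem gives $|f_1-f_0|=O(\omega_2(\delta))$ at that point. By (3) and $s<4$, we get $\|f_1-f_0\|_n^2=O(\delta^s)$.

*Step 4: the unsatisfiable case.* Fix any $\theta$ and any contraction $W$. Put $u_i=W^{\mathsf T}v_i/\delta$ and

$$\psi(y)=\delta^{-s}\,D^4_{W^{\mathsf T}v_0}F(\theta,\cdot)\big(\rho_2W^{\mathsf T}e_{-1}+\delta y\big).$$

Then

$$A(\phi_{\theta,W})=2^{-7}\delta^s\operatorname{avg}\ b\,D_{u_i}D_{u_j}D_{u_l}\psi(0),\qquad \sum_i\nu_i|u_i|^2\le|W|^2\le m.$$

We have $\|\psi\|_\infty=O(1)$ and $\omega_4(\psi,u)=O(u^s)$, uniformly in $N$, $\theta$ and $W$. By (2), these functions $\psi$ form a bounded equicontinuous family.

Fix $\Lambda>1$. The equations containing a variable with $|u_i|>\Lambda$ form a fraction at most $m/\Lambda^2$. On the ball of radius $3\Lambda$, each $\psi$ is within $\Lambda^{-2}$ of a trigonometric polynomial whose coefficients have absolute sum at most $C(\Lambda)$. This follows from the Arzelà–Ascoli and Stone–Weierstrass theorems.

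For a single exponential of frequency $w$, the triple difference at zero is a fixed constant times

$$\sin(w^{\mathsf T}u_i)\,\sin(w^{\mathsf T}u_j)\,\sin(w^{\mathsf T}u_l).$$

Its contribution over the remaining equations is therefore a constant times $B(z)$, where $z_i=\sin(w^{\mathsf T}u_i)\mathbf 1\{|u_i|\le\Lambda\}$. This is $o(1)$ by Lemma 2. Thus

$$|A(\phi_{\theta,W})|\le\delta^s\big(O(\Lambda^{-2})+C(\Lambda)\,o(1)\big).$$

As $\Lambda$ was arbitrary, $|A|=o(\delta^s)$ uniformly on $\mathcal K$.

By Lemma 1(iii), a fit to accuracy $c'N^{-s/2}$ decides the formula. An exponent $\kappa<2/s$ would do so in time $\exp(n_0^{\kappa s/2+o(1)})$, contradicting ETH. ∎

## 5 Example: ridge splines

The spline features of Rosset et al. (2007) are truncated powers of one input coordinate. Letting the direction vary along with the knot gives

$$\phi_{a,w}(x)=c_k\,(w^{\mathsf T}x-a)_+^{k-1},\qquad |w|\le1,\quad a\in[-1,1],\quad k\ge2.$$

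We include no unpenalized polynomial part. To match Section 2, multiply the profile by a smooth cutoff equal to one on $[-1,1]$, and choose $c_k>0$ so that it is bounded by one.

For $k=2,3,4$ the profile has a Lipschitz derivative of order $k-2$, so $\omega_4(\delta)=O(\delta^{k-1})$. At $a=0$ and $t=-2\delta$, the difference $D_\delta^4$ equals $c_k(2\delta)^{k-1}$. The order is therefore $k-1$, and Corollary 1 applies.

For smoother profiles we have the following bound, proved in Appendix A.

**Proposition 1.** *Assume ETH and let $m=1$. Suppose there is a sign $\varsigma$ such that, at every maximizer $\theta$ of $|F(\theta,0)|$, the derivative $\partial_t^4F$ exists and is jointly continuous near $(\theta,0)$, and $\varsigma F(\theta,0)\,\partial_t^4F(\theta,0)>0$. Then $\kappa(F)\ge1/2$.*

For $k\ge5$ the only maximizer is $a=-1$, where the profile and its fourth derivative are positive. The hypothesis also holds for $\tanh(t-a)$, $\cos(t-a)$ and the logistic function of $t-a$, with $a\in[-1,1]$. All these profiles have $\omega_3(\delta)=O(\delta^3)$. Under ETH we obtain:

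| Profile | Exponent $\kappa$ |
|---|---|
| Polynomial of degree at most two | $0$ (polynomial time) |
| Linear spline, $k=2$ | $2$ |
| Quadratic spline, $k=3$ | $1$ |
| Cubic spline, $k=4$ | $2/3$ |
| Splines with $k\ge5$; tanh, cosine or logistic with a bias | between $1/2$ and $2/3$ |

The row $k=2$ is the analogue for (1) of the known rate for training a rectified linear unit. To our knowledge, the rows below it are new.

## 6 Discussion

For multi-index features in high dimension, we have answered the question of Rosset et al. (2007) about when feature search can be solved. Unless NP ⊆ BPP, quadratic profiles are the only ones that admit polynomial time. For profiles of exact order $s\le3$, the order alone determines the exponent under ETH. Neither the number of projections nor the form of the singularities affects it.

We have not determined the exponent beyond third order smoothness. For $3<s<4$ our bounds are $2/s\le\kappa\le2/3$, and for the smooth profiles of Section 5 they are $1/2\le\kappa\le2/3$. Improving the upper bound would require some control of the cubic term in (11), which Algorithm 1 treats as an error.

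A second question concerns the data. Our hard samples are adversarial. Under assumptions on the inputs, convex relaxations can give useful approximations in polynomial time (Kim and Pilanci 2024). It would be valuable to know how smoothness affects the cost for such inputs.

## A Proofs of auxiliary results

*Proof (of Lemma 1).* Write $L(f)=\|y-f\|_n^2$.

(i) This is the conditional gradient method. At the current $f$, search with weights proportional to $y-f$ and to $f-y$. This gives a signed feature $\phi$ that maximizes $\langle y-f,\cdot\rangle_n$ on $\mathcal K$ to within $O(\varepsilon)$. Replace $f$ by $(1-\varepsilon)f+\varepsilon\phi$. By convexity, the gap $e=L(f)-\min_{\mathcal K}L$ becomes at most $(1-\varepsilon)e+O(\varepsilon^2)$. Iterating proves the claim.

(ii) Start at $f^0=0$, and let $f^{j+1}$ be the fit to the response $f^j+a$. It lies within $\sqrt\varepsilon$ of the exact projection $g^j$ of $f^j+a$ onto $\mathcal K$. If $f^*$ maximizes $\langle a,\cdot\rangle_n$, the optimality condition for the projection gives

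$$2\langle a,f^*-g^j\rangle_n\le\|f^j-f^*\|_n^2-\|g^j-f^*\|_n^2.$$

Replacing $g^j$ by $f^{j+1}$ costs $O(\sqrt\varepsilon)$. Summing over $\lceil\varepsilon^{-1/2}\rceil$ steps shows that some iterate has value within $O(\sqrt\varepsilon)$ of the maximum.

(iii) Take $y=f_0+a$, so that

$$L(f)=1-2\langle a,f-f_0\rangle_n+\|f-f_0\|_n^2.$$

In the first case, put $\lambda=\min(1,c/C)$. Then $L(f_0+\lambda(f_1-f_0))\le1-\lambda c\Delta$. In the second case, $L\ge1-o(\Delta)$ on $\mathcal K$. So $c'=\lambda c/3$ suffices. ∎

*Proof (of Proposition 1).* Let $v=\max_\theta|F(\theta,0)|$. Call a signed profile $g=\pm F(\theta,\cdot)$ *high* if $g(0)>v-c_0$. By compactness, we can choose positive constants $c_0,c_1,c_2,\beta_0$ so that every high profile satisfies $c_1\le\varsigma g''''\le c_2$ on $[-\beta_0,\beta_0]$, and these fourth derivatives are equicontinuous there. Let $R=\lceil c_2/c_1\rceil$.

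Take the equations of Lemma 2, and put $\delta=N^{-1/2}$, $v_0=\beta\delta e_0$ and $v_i=\beta e_i$. Here $\beta\le\min(\beta_0,1)/4$ is a small constant. Define

$$A(f)=f(0)+\varsigma\operatorname{avg}\Big[b\,D_{v_0}D_{v_i}D_{v_j}D_{v_l}f(0)-R\big(D_{v_i}^4+D_{v_j}^4+D_{v_l}^4\big)f(0)\Big].$$

This is a constant multiple of $\langle a,f\rangle_n$, for a sign vector $a$ and a sample in the unit ball. Fix a signed profile $g_*$ with $g_*(0)=v$. The choice $w=0$ gives the constant function $f_0=v$ in $\mathcal K$, and $A(f_0)=v$.

Let $f(x)=g(w^{\mathsf T}x)$ with $|w|\le1$, and put $u_i=w^{\mathsf T}v_i$. If $g$ is not high, uniform continuity gives $A(f)\le v$, provided $\beta$ is small. If $g$ is high, then $D_{u_0}D_{u_i}D_{u_j}D_{u_l}g(0)$ equals $16u_0u_iu_ju_l$ times an average of $g''''$ over the interval spanned by the difference. The pure fourth differences have the same form.

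Suppose the formula is unsatisfiable and $g$ is high. Consider an equation with $\bar u=\max(|u_i|,|u_j|,|u_l|)>\delta$. Since $|u_0|\le\delta$, it contributes at most $16c_2\bar u^4-16Rc_1\bar u^4\le0$. The other equations together contribute at most

$$16\varsigma g''''(0)\,u_0\,\delta^3B(z)+o(\delta^4),\qquad z_i=(u_i/\delta)\mathbf 1\{|u_i|\le\delta\}.$$

This is $o(\delta^4)$ by Lemma 2. Hence $A\le v+o(\delta^4)$ on $\mathcal K$.

Suppose the formula is satisfiable, with assignment $z$. Take $g=g_*$, $w_0=1/2$ and $w_i=\alpha\delta z_i$, where $\alpha=1/(12R)$. Then $|w|\le1$ and

$$A(f)-v=16\varsigma g_*''''(0)\,\beta^4\delta^4\big(\alpha^3/2-3R\alpha^4-o(1)\big)\ge c\delta^4.$$

Regard $w_0$ as a fourth block, and let $f_1$ be the average of $f$ over the eight ways of negating an even number of blocks. Then $A(f_1)=A(f)$. At each sample point the arguments of $g_*$ have mean zero and size $O(\delta)$, so $\|f_1-f_0\|_n^2=O(\delta^4)$.

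By Lemma 1(iii), a fit to accuracy $c'N^{-2}$ decides the formula. Under ETH this gives $\kappa(F)\ge1/2$. ∎
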